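# LOGOS: LOcal-to-GlObal Shapley Values from Random Neighborhoods in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shapley-weighted decentralized learning, each agent values its peers through the validation accuracy of averaged models in its own neighborhood. Different agents therefore give different values to the same peer. We determine how well such local computations can recover the Shapley values of the game among all $N$ agents. Values are multiplied by $N$, and errors are root-mean-square over agents. Neighborhoods come from a random graph with edge probability $k/N$, drawn after the models are fixed. We assume a smooth multi-class classifier with bounded relative curvature, bounded leverage of each agent on the validation margins, and few validation points near the decision boundary.

Under these assumptions, rescaled local Shapley values have error $O(\log(2N/k))$, and an explicit influence function built from two network averages has error $O(1)$. Our estimator, LOGOS, combines the two and has error $O(\log k/\sqrt k)$, uniformly in $N$, the model dimension and the validation size. For $N$ large enough in terms of $k$, each of the three rates is optimal among all estimators with the same information, including the logarithmic factors.

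**Index Terms:** Decentralized learning, Shapley values, influence functions, minimax rates.

## I. Introduction

Agents that train a model together rarely hold equally useful data. The Shapley value [2] is a standard measure of their contributions, and in federated learning a server can compute it from all submitted models [5], [6]. The ROSS algorithm of Wang, Yuan, Li and Duan [1] brings this idea to networks without a server. Each agent scores a coalition of its neighbors by the validation accuracy of their averaged model, and weights the neighbors by their Shapley values in this local game.

Two assertions in [1] motivate our work. The first is that the agents cannot agree on contributions, because each estimates them alone. The second is that influence functions are no substitute for Shapley values, because they miss coalition effects. Neither is quantified there, and together they raise a basic question. *Can an agent learn a peer's contribution to the whole network while seeing only a few models?*

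There are two obstacles. Accuracy is discontinuous, so a Taylor expansion does not approximate the game. Moreover, each dyadic range of coalition sizes up to $N$ can contribute equally to a Shapley value, whereas a neighborhood contains only small coalitions.

We answer the question for random neighborhoods of expected size about $k$, under the leverage, curvature and margin conditions of Sec. V-A. The target is $N$ times the global Shapley value, whose mean over agents lies in $[0,1]$. For large $N$, the optimal root-mean-square errors are as follows.

| Information available | Optimal error | Attained by |
|---|---|---|
| Neighbors' models | $\Theta(\log(N/k))$ | rescaled local values of ROSS |
| The valued model and two network averages | $\Theta(1)$ | an influence function |
| Both | $\Theta(\log k/\sqrt k)$ | LOGOS |

Our contributions are these.

- We give a correction that turns local Shapley values into estimates of global ones. Error $\epsilon$ requires $O(\epsilon^{-2}\log^2(1/\epsilon))$ neighbors, however large the network is.
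- We prove the three upper bounds for every fixed family of models satisfying the assumptions. The models need not be independent or identically distributed.
- We prove matching lower bounds, already for linear binary classifiers.

Thus both assertions of [1] hold for each source of information alone, but combining the two sources gives approximate agreement.

Sec. II discusses earlier work and Sec. III defines the problem. Sec. IV describes LOGOS, and Sec. V states the results and proves the upper bounds. Sec. VI gives the hard instances and Sec. VII concludes. The lemmas are proved in the appendices.

## II. Related Work

Shapley values were developed for data valuation in [3], [4] and for federated learning in [5], [6]. Truncated Monte Carlo [3] discards the marginal contributions to large coalitions. Influence functions [7] and Taylor expansions of a smooth validation loss [8] give cheaper scores; see also the size-conditioned expansions of [9]. The locality in [10] comes from predictions that depend on few training points, whereas an averaged model depends on every coalition member. Decentralized valuation by model merging is studied in [11], which bounds the error of merging in place of training. We take the averaging game as given and ask what a neighborhood reveals about it. We know of no earlier matching bounds for this problem.

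For weighted voting games, normal approximations go back to Owen [12] and underlie the estimator of [13]. Neyman [14] proved that small nonnegative weights approximate Shapley values when the quota is not extreme. The closest technical results are those of Matulef et al. [15] and Bennett et al. [16]. They show that the degree-one Fourier coefficients of a regular linear threshold function are nearly proportional to its weights, and [16] derives an affine approximation of Shapley indices. For comparable weights and coalitions of expected size $N/2$, the squared error stated in [16] is $O(N^{-1/4})$. Our Proposition 1(a) gives $O(1/N)$, allowing several classes and nonlinear margins. The main new step is Proposition 1(b), which shows that a random neighborhood also reproduces the *error* of the normal approximation.

Our tools are classical. The correction is a control variate. Lemma 5 is a form of the contraction of orthogonal expansions under subsampling [17], [18]. Lemma 2 uses Slepian–Stein interpolation, and Lemma 3 uses Cramér's exponential tilting.

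## III. Preliminaries

### A. The Accuracy Game

The agents $\mathcal N=\{1,\dots,N\}$ hold fixed models $x_1,\dots,x_N\in\mathbb R^d$. In a round of ROSS that starts from a common iterate, $x_j$ is the result of one gradient step on the data of agent $j$. Write $x_S=|S|^{-1}\sum_{j\in S}x_j$ and $\bar x=x_{\mathcal N}$.

All agents share a validation set $\mathcal Q$ of $m$ points with $r+1$ classes. For $\xi\in\mathcal Q$, the vector $M_\xi(x)\in\mathbb R^r$ lists the differences between the score of the true class and the other scores. The game of [1] is

$$v(S)=\frac1m\sum_{\xi\in\mathcal Q}\mathbf 1\{M_\xi(x_S)>0\},\qquad v(\emptyset)=0,$$

where the inequality is coordinatewise. Define the linearized margins and their second moment by

$$w_{\xi,j}=M_\xi(\bar x)+\nabla M_\xi(\bar x)(x_j-\bar x),\qquad \Omega_\xi=\frac1N\sum_{j}w_{\xi,j}w_{\xi,j}^\top .$$

For any family of vectors $(w_j)$, we write $w(S)=\sum_{j\in S}w_j$.

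The *two network averages* are $\bar x$ and $(\Omega_\xi)_{\xi\in\mathcal Q}$. Gossip over a connected communication network computes averages with geometrically decreasing error [19], and we treat them as exact.

For valuation, each pair of agents is linked independently with probability $k/N$, where $2\le k\le N$. These links are drawn after the models are fixed, as in peer-sampling protocols [20]. The neighborhood $\mathcal N_i$ consists of $i$ and the agents linked to it.

### B. Local and Global Shapley Values

**Definition 1 (Shapley value).** For $j\in A\subseteq\mathcal N$, let $\varphi^A_j$ be the expected marginal contribution of $j$ to its predecessors in a uniformly random order of $A$. The *global value* of $j$ is $\Phi_j=N\varphi_j^{\mathcal N}$.

Owen's formula [12] states that

$$\varphi_j^A=\int_0^1\mathbb E\big[v(S_q\cup j)-v(S_q\setminus j)\big]\,dq, \tag{1}$$

where $S_q$ keeps each member of $A$ independently with probability $q$.

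**Definition 2 (Error).** If agent $i$ assigns the value $h_{i,j}$ to each $j\in\mathcal N_i$, then

$$\mathsf{err}(h)^2=\frac1N\sum_{i}\mathbb E\Big[\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}(h_{i,j}-\Phi_j)^2\Big].$$

Every estimator may use $N$, $k$, the functions $M_\xi$ and randomness. A *local* estimator $h_{i,j}$ also uses $i$, $j$ and the labeled models of $\mathcal N_i$. An *assisted* estimator uses, in addition, the two network averages.

## IV. The LOGOS Algorithm

LOGOS applies the same Gaussian approximation to the local and the global game, and adds the difference to the local Shapley value. Let $\Psi(\mu;\Sigma)$ be the probability that a Gaussian vector with mean $\mu$ and covariance $\Sigma$ has all coordinates positive. Set

$$\Gamma_{\xi,n}(s)=\int_0^n\nabla_\mu\Psi\Big(ts;\ \big(1+t(1-t/n)\big)\Omega_\xi\Big)\,dt .$$

Here $t$ represents coalition size. For two classes, the integrand is a normal density. The *influence* of agent $j$ is

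$$\mathrm{Inf}_j=\frac1m\sum_\xi\big\langle w_{\xi,j},\Gamma_{\xi,N}(M_\xi(\bar x))\big\rangle . \tag{2}$$

Up to an additive constant, this is the inner product of $x_j-\bar x$ with the gradient of a weighted sum of validation margins. The LOGOS estimate is

$$\hat\Phi_{i,j}=k\varphi_j^{\mathcal N_i}+\mathrm{Inf}_j-\frac1m\sum_\xi\big\langle w_{\xi,j},\Gamma_{\xi,k}\big(w_\xi(\mathcal N_i)/k\big)\big\rangle . \tag{3}$$

**Algorithm 1: LOGOS at agent $i$.**

1. Obtain $\bar x$ by averaging, and compute $w_{\xi,i}$ for each $\xi$.
2. Obtain $(\Omega_\xi)$ by averaging.
3. Receive $x_j$ and $(w_{\xi,j})_\xi$ from each neighbor $j$.
4. Compute the local values $\varphi_j^{\mathcal N_i}$.
5. Output (3) for each $j\in\mathcal N_i$.

Step 4 is the valuation step of ROSS. The correction needs no further coalition evaluations.

## V. Error Analysis

### A. Main Results

Fix constants $\kappa\ge1$ and $\Lambda\ge 1$.

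**Assumption 1 (Leverage).** Each $\Omega_\xi$ is invertible, and $w_{\xi,j}^\top\Omega_\xi^{-1}w_{\xi,j}\le\kappa^2$ for all $\xi$ and $j$.

**Assumption 2 (Curvature).** Let $\varrho=\max_j\|x_j-\bar x\|$. Each coordinate $M_{\xi,a}$ has a $\beta_{\xi,a}$-Lipschitz gradient on the convex hull of the models, and $\beta_{\xi,a}\varrho^2\le\kappa\sqrt{(\Omega_\xi)_{aa}}$.

**Assumption 3 (Margins).** Let $\tau_\xi=\big|\min_a M_{\xi,a}(\bar x)/\sqrt{(\Omega_\xi)_{aa}}\big|$. For every $u>0$, at most $\Lambda um$ validation points have $\tau_\xi\le u$.

Assumption 1 excludes agents that are extreme outliers on a validation point. Assumption 2 always holds for classifiers that are linear in their parameters. Assumption 3 limits the number of points that the mean model classifies almost at a tie.

**Theorem 1.** Under Assumptions 1–3, there is a constant $C$ depending only on $\kappa$ such that, for all $2\le k\le N$:

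(i) $\mathsf{err}\big((k\varphi_j^{\mathcal N_i})_{i,j}\big)\le C\Lambda\log(2N/k)$;

(ii) $\mathsf{err}(\mathrm{Inf})\le C\Lambda$;

(iii) $\mathsf{err}(\hat\Phi)\le C\Lambda\,\dfrac{\log k}{\sqrt k}$.

**Theorem 2.** Consider linear binary classifiers, with arbitrary $d$ and $m$, and models satisfying Assumptions 1–3 with $\kappa=2$ and $\Lambda=8$. There are absolute constants $c,C_0>0$ such that the worst-case error over these instances is at least:

(i) $c\log(N/k)$ for every local estimator, if $k\ge2$ and $N\ge C_0k$;

(ii) $c$ for every estimator that sees only $x_j$ and the two network averages, if $N\ge C_0$;

(iii) $c\log k/\sqrt k$ for every assisted estimator, if $k\ge2$ and $N$ is large enough in terms of $k$.

**Corollary 1.** Under Assumptions 1–3, for $0<\epsilon<1/2$, LOGOS attains error $\epsilon$ with $k=O(\epsilon^{-2}\log^2(1/\epsilon))$ and $O(k^3/\epsilon^2)$ expected accuracy evaluations per agent. The constants depend only on $\kappa$ and $\Lambda$. On the class of Theorem 2, this order of $k$ is necessary for assisted estimators as $N\to\infty$.

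*Proof.* Choose $k$ so that Theorem 1(iii) gives error $\epsilon/2$. If this $k$ exceeds $N$, take $k=N$, for which (3) is exact. Estimate the local values from $T=\lceil4k^2/\epsilon^2\rceil$ random permutations [21]. Marginal contributions lie in $[-1,1]$, so this adds error at most $k/\sqrt T\le\epsilon/2$. Necessity follows from Theorem 2(iii). ∎

### B. Proof of Theorem 1

We write $\lesssim$ for inequalities up to constants depending only on $\kappa$. Averaging Assumption 1 over $j$ gives $r\le\kappa^2$, so the constants may depend on $r$. We use three published inequalities.

**Fact 1** (Pinelis [22]). For independent centered random vectors $\zeta_i$ in a Hilbert space and $\lambda>0$,
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_i\zeta_i\Big\|\Big)\le\prod_i\mathbb E\big[e^{\lambda\|\zeta_i\|}-\lambda\|\zeta_i\|\big].$$
In particular, if $\sigma\ge1$, $\|\zeta_i\|\lesssim1$ and $\sum_i\mathbb E\|\zeta_i\|^2\lesssim\sigma^2$, then every fixed exponential moment of $\|\sum_i\zeta_i\|/\sigma$ is bounded.

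**Fact 2** (Bentkus [23]). Let $\zeta_i$ be independent centered vectors in $\mathbb R^r$ whose sum has invertible covariance $\Sigma$. On every convex set, the law of the sum differs from the centered Gaussian law with covariance $\Sigma$ by at most an absolute constant times $r^{1/4}\sum_i\mathbb E\|\Sigma^{-1/2}\zeta_i\|^3$.

**Fact 3** (Efron–Stein [17]). Let $A$ contain each agent independently with probability $\pi$, and put $\delta_if=f(A\cup i)-f(A\setminus i)$. Then $\operatorname{Var}f(A)\le\pi(1-\pi)\sum_i\mathbb E(\delta_if)^2$.

**One validation point.** The values and the estimators are averages over $\xi$. By the triangle inequality, we may bound the error for one point and then average the bounds. Fix $\xi$, drop it from the notation, and let $v$ denote its $0$–$1$ game.

Replace $w_j$ by $\Omega^{-1/2}w_j$, so that $N^{-1}\sum_jw_jw_j^\top=I$ and $\|w_j\|\le\kappa$. With $\mathbf e_a$ the coordinate vectors and $Z$ standard Gaussian, define

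$$\nu_a=\frac{\Omega^{1/2}\mathbf e_a}{\sqrt{\Omega_{aa}}},\qquad g(z)=\min_a\langle\nu_a,z\rangle,\qquad K=\{g>0\},\qquad \Psi_c(z)=\mathbb P(z+\sqrt c\,Z\in K).$$

The $\nu_a$ are unit vectors, so $g$ is $1$-Lipschitz. Put $s=w(\mathcal N)/N$. Then $\tau=|g(s)|\le1$.

Let $A$ contain each agent independently with probability $k/N$. Choose $i$ uniformly, and then $j$ uniformly in $\mathcal N_i$. A given outcome $(j,\mathcal N_i)=(j_0,J)$ with $j_0\in J$ has probability $\mathbb P(A=J)/k$. Therefore

$$(j,\mathcal N_i)\ \text{ has the law of }\ (j,A\cup j),\ \text{ with $j$ uniform and independent of $A$.} \tag{4}$$

Thus our errors are measured in the norm $\|f\|_*^2=N^{-1}\sum_j\mathbb E f_j^2$.

**One coalition size.** For $0<t<k$, set

$$q=\frac tk,\qquad\theta=\frac{1+q}2,\qquad n=\frac t\theta,\qquad q'=\frac nk,\qquad L=t(1-q),\qquad D=1+L .$$

Let $B$ keep each member of $A$ with probability $q'$, and let $S$ keep each member of $B$ with probability $\theta$, all independently. Then $S\subseteq B\subseteq A$ have expected sizes $t,n,k$, and

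$$\theta q'=q,\qquad\theta(1-\theta)n=\theta^2n(1-q')=L/2. \tag{5}$$

Put $U=\theta w(B)$. Write $L_N,D_N$ for $L,D$ with $k$ replaced by $N$. The local marginal contribution and its Gaussian approximation are

$$F_j^k(t)=\mathbb E[v(S\cup j)-v(S\setminus j)\mid A],\qquad G_j^k(t)=\big\langle w_j,\nabla\Psi_D\big(q\,w(A\cup j)\big)\big\rangle .$$

For $k=N$ both are deterministic. Also $\mathbb EF_j^k(t)=F^N_j(t)$. By (1)–(3),

$$k\varphi_j^{A\cup j}=\int_0^kF_j^k\,dt,\qquad\Phi_j=\int_0^NF_j^N\,dt,\qquad\mathrm{Inf}_j=\int_0^NG^N_j\,dt,$$

$$\hat\Phi_j-\Phi_j=\int_0^k(F_j^k-G_j^k)\,dt-\int_0^N(F_j^N-G_j^N)\,dt. \tag{6}$$

To track the distance to the decision boundary, define

$$\sigma=\sqrt{1+t},\qquad\omega=e^{-\tau\sqrt t},\qquad\mathcal E(z)=e^{\|z-ts\|/\sigma}.$$

Since $t/\sigma\ge\sqrt t-1$ and $|g(z)|\ge\tau t-\|z-ts\|$,

$$e^{-|g(z)|/\sigma}\le e^{-\tau t/\sigma}\mathcal E(z)\lesssim\omega\,\mathcal E(z). \tag{7}$$

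By Fact 1, $\mathcal E(w(S))$, $\mathcal E(U)$ and $\mathcal E(qw(A))$ have bounded moments of every fixed order. We use this throughout.

The first two lemmas concern the Gaussian approximation.

**Lemma 1.** For $1\le c\le\sigma^2$ and $1\le\ell\le5$, we have $\|\nabla^\ell\Psi_c(z)\|\lesssim c^{-\ell/2}\omega\,\mathcal E(z)$. Consequently, for $\ell\le4$ and $\|y\|\le2\kappa$,
$$\|\nabla^\ell\Psi_c(z+y)-\nabla^\ell\Psi_c(z)\|\lesssim\|y\|\,c^{-(\ell+1)/2}\omega\,\mathcal E(z).$$

**Lemma 2.** For $\ell=1,2$,
$$\big\|\mathbb E[\nabla^\ell\Psi_{1+L/2}(U)\mid A]-\nabla^\ell\Psi_D(qw(A))\big\|_{L^2}\lesssim\omega D^{-(\ell+1)/2}.$$
If $q\le1/2$, then also $\|\mathbb E\nabla\Psi_D(qw(A))-\nabla\Psi_{D_N}(ts)\|\lesssim\omega q^2/D$.

The next two show that the step from $B$ to $S$ smooths the discontinuous game.

**Lemma 3.** Let $W$ be a sum of independent centered vectors in $\mathbb R^r$ of norm at most $\kappa$, and let $\Sigma$ be its covariance. For $c\ge1$, put $\varepsilon=c^{-1/2}+\|\Sigma-cI\|/c$. There is $\varepsilon_0(\kappa)>0$ such that, if $\varepsilon\le\varepsilon_0$, then for every $\mu$,
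$$|\mathbb P(\mu+W\in K)-\Psi_c(\mu)|\lesssim\varepsilon\,e^{-|g(\mu)|/\sqrt c}.$$

**Lemma 4.** The residual $\Delta(B)=\mathbb E[v(S)\mid B]-\Psi_{1+L/2}(U)$ satisfies $\|\Delta\|_{L^2}\lesssim\omega/\sqrt D$.

The last lemma shows that the step from $A$ to $B$ makes the residual insensitive to the neighborhood. Write $\partial_jf=f(B\cup j)-f(B\setminus j)$.

**Lemma 5.** For any function $f$ of $B$, let $f_j=\theta^{-1}\mathbb E[\partial_jf\mid A]$. Then
$$\frac1N\sum_j\mathbb Ef_j^2\le\frac2L\,\mathbb Ef^2,\qquad\frac1N\sum_j\operatorname{Var}f_j\le\frac{8q}L\,\mathbb Ef^2 .$$

**Proposition 1.**

(a) For $0<t<k\le N$, we have $\|F^k-G^k\|_*\lesssim\omega/\sqrt{LD}$.

(b) For $0<t\le k/2$, we have $\|(F^k-G^k)-(F^N-G^N)\|_*\lesssim\omega/\sqrt{k(1+t)}$.

*Proof.* Adding $j$ to $B$ puts it in $S$ with probability $\theta$. Hence

$$F^k_j=H_j+\Delta_j,\qquad H_j=\theta^{-1}\mathbb E[\partial_j\Psi_{1+L/2}(U)\mid A],\qquad \Delta_j=\theta^{-1}\mathbb E[\partial_j\Delta\mid A].$$

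Lemmas 4 and 5 give

$$\|(\Delta_j)_j\|_*\lesssim\frac{\omega}{\sqrt{LD}},\qquad\|(\Delta_j-\mathbb E\Delta_j)_j\|_*\lesssim\frac{\omega\sqrt q}{\sqrt{LD}}. \tag{8}$$

The quantity $\theta^{-1}\partial_j\Psi_{1+L/2}(U)$ is an average of $\langle w_j,\nabla\Psi_{1+L/2}\rangle$ over points within $\kappa$ of $U$. The argument of $G^k_j$ is within $q\kappa$ of $qw(A)$. Lemmas 1 and 2 with $\ell=1$ therefore give $\|H_j-G^k_j\|_{L^2}\lesssim\omega/D$. With (8), this proves (a).

Now let $q\le1/2$, so that $t\le2L$. Neither $H_j$ nor $G_j^k$ depends on whether $j\in A$. For $i\ne j$,

$$\delta_iH_j=q'\theta^{-1}\,\mathbb E[\partial_i\partial_j\Psi_{1+L/2}(U)\mid A].$$

By (5), this is $q$ times a conditional average of $w_i^\top\nabla^2\Psi_{1+L/2}\,w_j$ over points within $2\kappa$ of $U$. Likewise, $\delta_iG_j^k$ is $q$ times an average of $w_i^\top\nabla^2\Psi_D\,w_j$ over points within $2\kappa$ of $qw(A)$. Lemmas 1 and 2 with $\ell=2$ yield

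$$\|\delta_i(H_j-G_j^k)\|_{L^2}\lesssim q\omega D^{-3/2},\qquad\|\delta_iG_j^k\|_{L^2}\lesssim q\omega/D. \tag{9}$$

By Fact 3,

$$\operatorname{Var}(H_j-G^k_j)\lesssim kq^2\omega^2/D^3\lesssim q\omega^2/D^2. \tag{10}$$

Lemma 1 with a shift of size $q\kappa$, followed by the second part of Lemma 2, gives

$$|\mathbb EG_j^k-G_j^N|\lesssim q\omega/D. \tag{11}$$

Since $\mathbb EF_j^k=F_j^N$, the difference in (b) is the centered version of $F_j^k-G_j^k$ plus $G_j^N-\mathbb EG_j^k$. By (8), (10) and (11), its norm is at most a constant times $\omega\sqrt{q/(LD)}\lesssim\omega/\sqrt{k(1+t)}$. ∎

**Completing the proof.** By Assumption 3, the average of $\omega$ over validation points is

$$\int_0^\infty\sqrt t\,e^{-u\sqrt t}\,\frac{\#\{\xi:\tau_\xi\le u\}}m\,du\le\min\Big\{1,\frac\Lambda{\sqrt t}\Big\}. \tag{12}$$

For (iii), split (6) at $t=k/2$. Below this point use Proposition 1(b). Above it use Proposition 1(a), once with $k$ and once with $N$. We obtain

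$$\frac{\mathsf{err}(\hat\Phi)}\Lambda\lesssim\int_0^{k/2}\frac{dt}{\sqrt{kt(1+t)}}+\int_{k/2}^k\frac{dt}{\sqrt{tLD}}+\int_{k/2}^N\frac{dt}{\sqrt{tL_ND_N}} .$$

The first integral is $O(\log k/\sqrt k)$. So is the second, because $L\ge(k-t)/2$ there. Splitting the third at $N/2$ bounds it by $O(k^{-1/2}+N^{-1/2}\log N)=O(\log k/\sqrt k)$.

For (ii), Proposition 1(a) with $k=N$ and (12) give

$$\mathsf{err}(\mathrm{Inf})\lesssim\int_0^N\frac{\min\{1,\Lambda/\sqrt t\}}{\sqrt{L_ND_N}}\,dt\lesssim\Lambda .$$

For (i), it remains to bound the correction $\int_0^NG^N\,dt-\int_0^kG^k\,dt$. For $t\le k/2$, Fact 3, (9) and (11) give $\|G^k-G^N\|_*\lesssim\omega/\sqrt k$. For larger $t$, Lemma 1 gives $\|G^k\|_*\lesssim\omega/\sqrt D$ and $\|G^N\|_*\lesssim\omega/\sqrt{D_N}$. By (12), the correction has norm at most a constant times

$$\Lambda\Big(\int_0^{k/2}\frac{dt}{\sqrt{kt}}+\int_{k/2}^k\frac{dt}{t\sqrt{1-t/k}}+\int_{k/2}^N\frac{dt}{t\sqrt{1-t/N}}\Big)\lesssim\Lambda\log\frac{2N}k .$$

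This proves Theorem 1. ∎

## VI. Hard Instances: Proof of Theorem 2

All constants in this section are absolute. We compare pairs of instances that a neighborhood cannot reliably distinguish.

**Lemma 6.** There are $c_0\in(0,1/4]$ and $C_0$ with the following property. Let $N\ge C_0k$, and take two instances with the same functions $M_\xi$. Suppose the second arises from the first by moving at most $c_0N/\sqrt k$ agents from a model $x^-$ to a model $x^+$, and by changing at most one other agent, which holds neither model in either instance. Suppose each of $x^\pm$ is held by at least $N/16$ agents in both instances.

If the global value of an $x^+$ agent differs by $\gamma$ between the instances, then every local estimator has error $\gtrsim\gamma$ on a relabeling of one of them. If the two network averages agree, the same holds for assisted estimators.

### A. Neighbors Alone

Take $d=r=1$, $m=\lceil\sqrt N\rceil$ and $M_\xi(x)=x+b_\xi$, where $b_\xi=\xi/m$ for $\xi=1,\dots,m$. Every model is $x^+=1$ or $x^-=-1$. The first instance has $\lceil N/2\rceil$ agents at $x^+$, and the second moves $\lfloor c_0N/\sqrt k\rfloor$ more agents there. For large $C_0$, the two means satisfy $0\le\eta_0\le1/N$ and $\eta_1\ge c_0/\sqrt k$.

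At mean $\eta$ we have

$$w_{\xi,j}=x_j+b_\xi,\qquad\Omega_\xi=1+2\eta b_\xi+b_\xi^2\in[1,4],\qquad\tau_\xi^2=\frac{(\eta+b_\xi)^2}{(\eta+b_\xi)^2+1-\eta^2}.$$

Thus $w_{\xi,j}^2/\Omega_\xi\le2$ and $\tau_\xi\ge b_\xi/2$, so the assumptions hold.

Let $\phi$ be the standard normal density. The coefficient in (2) is

$$\Gamma_\xi=\Omega_\xi^{-1/2}\int_0^N\phi\big(t\tau_\xi/\sqrt{D_N}\big)\,D_N^{-1/2}\,dt .$$

It is nonincreasing in $\eta$, since $\Omega_\xi$ and $\tau_\xi$ both increase with $\eta$.

It is also of order $1/\tau_\xi$. For the upper bound, the integrand is $\lesssim e^{-\tau_\xi\sqrt t}D_N^{-1/2}$, and we split the integral at $N/2$. For the lower bound, restrict to $t\le1/(32\tau_\xi^2)\le N/2$, where the integrand is $\gtrsim(1+t)^{-1/2}$.

Hence $\Gamma_\xi\gtrsim1/b_\xi$ in the first instance and $\Gamma_\xi\lesssim1/\eta_1$ in the second. For a small constant $c_1$, the influence of an $x^+$ agent therefore decreases by at least a constant times

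$$\frac1m\sum_{\xi\le c_1\eta_1m}\frac1{b_\xi}\ \ge\ \frac12\log\frac Nk-O(1).$$

The $x^+$ agents form at least half of the network and have equal global values. By Theorem 1(ii) and (4), that value is within $O(1)$ of their influence. For large $C_0$, the global values thus differ by $\gtrsim\log(N/k)$. Lemma 6 proves part (i).

### B. Neighbors and Network Averages

Here we hide information in the way that ties are broken. Let

$$d=m=\lceil\sqrt k\rceil,\qquad\alpha_\xi=\frac{\xi}{4m},\qquad\eta=\frac{c_0}{8m},\qquad h=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad h'=\lfloor\eta h\rfloor,\qquad\varepsilon=\frac1{2N}.$$

Let $M_\xi(x)$ be the $\xi$-th coordinate of $x$. For $1\le i\le h$, let $z_i\in\{\pm1\}^m$ have $\xi$-th coordinate $+1$ exactly when $i\le h(1+\alpha_\xi)/2$.

The first instance has $h$ *voters* with models $z_i$, $h$ *tie-breakers* with models $\varepsilon z_i$, and one *balancer* with model $\varepsilon h'\mathbf 1$. Any remaining agent holds $0$. In the second instance, $h'$ tie-breakers move from $x^-=-\varepsilon\mathbf 1$ to $x^+=\varepsilon\mathbf 1$, and the balancer changes sign.

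These changes preserve the sum and the sum of squares of each coordinate, so the two network averages agree. As $N\to\infty$, we have $\Omega_\xi\to1/2$ and $\tau_\xi\to\alpha_\xi/\sqrt2$. For large $N$, the assumptions therefore hold with $\kappa=2$ and $\Lambda=8$. Each of $x^\pm$ is held by at least $h/4\ge N/16$ agents.

In each coordinate, the non-voters have total absolute weight below $1$, and their weights are multiples of $\varepsilon$. An $x^+$ agent therefore changes the outcome at $\xi$ exactly when the voters in the coalition sum to zero and the other members also sum to zero. In (1), these two events are independent.

Fix the expected coalition size $t$ and let $N\to\infty$. The balancer is absent with probability tending to one, and both sums become differences of Poisson variables. The marginal contribution converges to $P_{\alpha_\xi}(t/2)P_{\alpha'}(t/2)$, where

$$P_\alpha(y)=e^{-y}I_0\big(y\sqrt{1-\alpha^2}\big).$$

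Here $I_0$ and, below, $I_1$ are modified Bessel functions. We have $\alpha'=\alpha_\xi$ in the first instance and $\alpha'=\alpha_\xi+2\eta\le2\alpha_\xi$ in the second.

By a Chernoff bound, the voters tie with probability at most $e^{-c\alpha_\xi^2t}$, uniformly for large $N$. By dominated convergence, the difference between the global values of an $x^+$ agent tends to

$$\frac2m\sum_\xi\int_0^\infty P_{\alpha_\xi}(y)\big[P_{\alpha_\xi}(y)-P_{\alpha_\xi+2\eta}(y)\big]\,dy. \tag{13}$$

The integrand is nonnegative, because

$$-\partial_\alpha P_\alpha(y)=\frac{y\alpha}{\sqrt{1-\alpha^2}}\,e^{-y}I_1\big(y\sqrt{1-\alpha^2}\big)\ge0 .$$

Restrict to $y\in[\alpha_\xi^{-2},2\alpha_\xi^{-2}]$ and $\alpha\in[\alpha_\xi,2\alpha_\xi]$. Then $u=y\sqrt{1-\alpha^2}$ satisfies $u\ge1$ and $y-u\le8$. Since $I_0(u),I_1(u)\gtrsim e^u/\sqrt u$ for $u\ge1$, we get $P_\alpha(y)\gtrsim\alpha_\xi$ and $-\partial_\alpha P_\alpha(y)\gtrsim1$. Thus (13) is at least a constant times

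$$\frac1m\sum_{\xi=1}^m\frac{\eta}{\alpha_\xi}=4\eta\sum_{\xi=1}^m\frac1\xi\ \gtrsim\ \frac{\log k}{\sqrt k}.$$

Lemma 6 proves part (iii).

For part (ii), use the pair built for $k=2$. The estimator has the same input for every $x^+$ agent in both instances, while the global values differ by a constant. Enlarging $C_0$ completes the proof. ∎

## VII. Conclusion and Future Work

Under Assumptions 1–3 and random peer sampling, the coalition effects missed by the influence function (2) have bounded root-mean-square size, and a single neighborhood suffices to estimate them. Two network averages then convert local Shapley values into global ones at the optimal rate $\log k/\sqrt k$.

These results concern valuation in one round. They do not establish convergence of a training method, and we report no experiments. We have not optimized the dependence on $\kappa$, and Theorem 2(iii) does not cover other network statistics. Natural next steps are to allow nonsmooth networks, unbounded outliers, and agents that corrupt the averaging step.

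## Appendix A: Proof of Lemma 1

Differentiating the Gaussian kernel gives

$$\nabla^\ell\Psi_c(z)=c^{-\ell/2}\,\mathbb E\big[\big(\mathbf 1_K(z+\sqrt cZ)-\mathbf 1_K(z)\big)\mathrm{He}_\ell(Z)\big],$$

where the Hermite tensor $\mathrm{He}_\ell(Z)$ has mean zero. The difference of indicators vanishes unless $\|Z\|\ge|g(z)|/\sqrt c$. Its absolute value is therefore at most $\exp(\|Z\|-|g(z)|/\sigma)$, and (7) gives the first claim. The second follows by integration along a segment, since $\mathcal E(z+y)\lesssim\mathcal E(z)$ for $\|y\|\le2\kappa$. ∎

## Appendix B: Proof of Lemma 2

Let $W=\sum_i\zeta_i$ have covariance $\Sigma$, with independent centered summands of norm at most $b\le\kappa$. We claim that, for $1\le c\le c+c'\le\sigma^2$ and $\ell=1,2$,

$$\|\mathbb E\nabla^\ell\Psi_c(\mu+W)-\nabla^\ell\Psi_{c+c'}(\mu)\|\lesssim\frac{\omega}{c^{\ell/2}}\Big(\frac{\|\Sigma-c'I\|}c+\frac{b\operatorname{tr}\Sigma}{c^{3/2}}\Big)\mathcal E(\mu)\,\mathbb Ee^{\|W\|/\sigma}. \tag{14}$$

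For $u\in[0,1]$, let $f_u$ be a fixed entry of $\nabla^\ell\Psi_{c+(1-u)c'}$. By the heat equation,

$$\frac d{du}\mathbb Ef_u(\mu+\sqrt uW)=\frac1{2\sqrt u}\sum_i\mathbb E\langle\zeta_i,\nabla f_u(\mu+\sqrt uW)\rangle-\frac{c'}2\,\mathbb E\operatorname{tr}\nabla^2f_u(\mu+\sqrt uW).$$

Expand the $i$-th gradient around $\mu+\sqrt u(W-\zeta_i)$, which is independent of $\zeta_i$. The constant term has mean zero. The linear term gives

$$\sqrt u\,\big\langle\operatorname{Cov}\zeta_i,\ \mathbb E\nabla^2f_u\big(\mu+\sqrt u(W-\zeta_i)\big)\big\rangle .$$

By Lemma 1, both the Taylor remainder and the cost of restoring $\zeta_i$ in this Hessian are

$$\lesssim u\,b\,\mathbb E\|\zeta_i\|^2\,c^{-(\ell+3)/2}\omega\,\mathcal E(\mu)\,\mathbb Ee^{\|W\|/\sigma}.$$

The main terms of the derivative combine to $\frac12\langle\Sigma-c'I,\mathbb E\nabla^2f_u(\mu+\sqrt uW)\rangle$. Applying Lemma 1 again and integrating over $u$ proves (14).

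For the first part of the lemma, condition on $A$. Take $\mu=qw(A)$, $W=U-\mu$, $c=1+L/2$ and $c'=L/2$. By (5), $\Sigma=(L/2)\Omega_A$, where $\Omega_A=k^{-1}\sum_{i\in A}w_iw_i^\top$. The bracket in (14) is $\lesssim\|\Omega_A-I\|+D^{-1/2}\operatorname{tr}\Omega_A$. By Fact 1, its $L^4$ norm is $\lesssim k^{-1/2}+D^{-1/2}\lesssim D^{-1/2}$. Since $e^{\|W\|/\sigma}\le\mathcal E(U)\mathcal E(\mu)$, Hölder's inequality finishes this part.

For the second part, take $\mu=ts$, $W=qw(A)-ts$, $b=q\kappa$, $c=D$ and $c'=D_N-D$. Here $\Sigma=q^2k(1-k/N)I=c'I$ and $\operatorname{tr}\Sigma\le rtq$. Thus (14) gives $\omega q^2t/D^2\lesssim\omega q^2/D$. ∎

## Appendix C: Proof of Lemma 3

Divide $W$ by $\sqrt c$. Its summands $\zeta_i$ now have norm at most $\kappa\varepsilon$, and its covariance is within $\varepsilon$ of $I$. Put $u=|g(\mu)|/\sqrt c$ and $K'=(K-\mu)/\sqrt c$.

If $g(\mu)\le0$, then $K'$ is convex and lies in a halfspace $\{\langle\nu_a,z\rangle\ge u\}$. If $g(\mu)>0$, partition the complement of $K'$ according to the first violated constraint. This gives at most $r$ convex sets, each in a halfspace $\{\langle-\nu_a,z\rangle\ge u\}$. It therefore suffices to treat a convex set $P\subseteq\{\langle\nu,z\rangle\ge u\}$ with $\|\nu\|=1$.

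Tilt the law by $e^{\langle\nu,W\rangle}$. The summands remain independent. Taylor expansion has error $O(\varepsilon\,\mathbb E\|\zeta_i\|^2)$ for each summand, and $\sum_i\mathbb E\|\zeta_i\|^2\le2r$. It gives $\log\mathbb Ee^{\langle\nu,W\rangle}=\frac12+O(\varepsilon)$. It also shows that the tilted sum has mean $\nu+O(\varepsilon)$ and covariance $I+O(\varepsilon)$. The third absolute central moments of the tilted summands total $O(\varepsilon)$.

For small $\varepsilon_0$, Fact 2 and Pinsker's inequality for two Gaussian laws show that the tilted law is within $O(\varepsilon)$ of the law of $\nu+Z$ on every convex set.

The function $f(z)=e^{-\langle\nu,z\rangle}\mathbf 1_P(z)$ is at most $e^{-u}$ and has convex superlevel sets. Hence its tilted expectation $\tilde{\mathbb E}f(W)$ is within $O(\varepsilon e^{-u})$ of $\mathbb Ef(\nu+Z)$. The result follows from

$$\mathbb P(W\in P)=\mathbb Ee^{\langle\nu,W\rangle}\cdot\tilde{\mathbb E}f(W),\qquad\mathbb P(Z\in P)=e^{1/2}\,\mathbb Ef(\nu+Z).\qquad∎$$

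## Appendix D: Proof of Lemma 4

Put $c=1+L/2$. We have $|\Delta|\le|\Delta'|+\Delta''$, where

$$\Delta'=\mathbb P(w(S)\in K\mid B)-\Psi_c(U),\qquad\Delta''=\mathbb P\big(v(S)\ne\mathbf 1_K(w(S))\mid B\big).$$

**The linear part.** Given $B$, the sum $w(S)$ has mean $U$ and covariance $\frac L{2n}\sum_{j\in B}w_jw_j^\top$. Let $\varepsilon$ be the corresponding parameter in Lemma 3. By Fact 1 and $L\le n$,

$$\|\varepsilon\|_{L^4}\lesssim D^{-1/2}+\frac{L\sqrt{1+n}}{nD}\lesssim D^{-1/2}.$$

If $\varepsilon\le\varepsilon_0$, Lemma 3 and (7) give $|\Delta'|\lesssim\varepsilon\omega\,\mathcal E(U)$. Otherwise, apply

$$|\mathbf 1_K(z)-\mathbf 1_K(ts)|\le\mathbf 1\{\|z-ts\|\ge\tau t\}\lesssim\omega\,\mathcal E(z)$$

to $z=w(S)$ and to $z=U+\sqrt cZ$, and use $1\le\varepsilon/\varepsilon_0$. By Jensen's inequality, both cases give $|\Delta'|\lesssim\varepsilon\omega\,\mathbb E[\mathcal E(w(S))\mid B]$. Hölder's inequality yields $\|\Delta'\|_{L^2}\lesssim\omega/\sqrt D$.

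**The curvature.** Put $u_j=(x_j-\bar x)/\varrho$, or $u_j=0$ if $\varrho=0$. These vectors have norm at most one and sum to zero. By Fact 1,

$$R=1+\frac{\|w(S)-ts\|+\|u(S)\|+\big||S|-t\big|}\sigma$$

has bounded exponential moments of every fixed order.

For nonempty $S$ we have $\|u(S)\|^2/|S|\le4R^2$. This is immediate if $|S|\ge\sigma^2/4$. Otherwise $\sigma^2>4$ and $t-|S|\ge\sigma^2/2$, so $R\ge\sigma/2$ and $\|u(S)\|^2/|S|\le|S|\le R^2$.

By Assumption 2 and Taylor's theorem,

$$\Big|\frac{|S|\,M_a(x_S)}{\sqrt{\Omega_{aa}}}-\langle\nu_a,w(S)\rangle\Big|\le\frac{\kappa\|u(S)\|^2}{2|S|}\le2\kappa R^2 .$$

Both $v(S)$ and $\mathbf 1_K(w(S))$ vanish at $S=\emptyset$. A disagreement between them thus forces $|g(w(S))|\le2\kappa R^2$, and so $\tau t\le2\kappa R^2+\sigma R$. Since $\tau\le1\le R$, this implies $\tau\sqrt t\le C_1R$ for some $C_1=C_1(\kappa)$. Therefore

$$\Delta''\le\omega\sum_a\mathbb E\big[e^{C_1R}\,\mathbf 1\{|\langle\nu_a,w(S)\rangle|\le2\kappa R^2\}\mid B\big]. \tag{15}$$

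If $N<2\kappa^2$, then $D\lesssim1$ and we are done. Otherwise fix $a$. The numbers $\langle\nu_a,w_j\rangle^2$ are at most $\kappa^2$ and sum to $N$. We can therefore split the agents into groups $J_1,J_2$, each carrying at least $N/4$ of this sum.

Define $R_b$ like $R$, using the three centered sums over $J_b$ only. It also has bounded exponential moments, and $R\le2\max(R_1,R_2)$. The $a$-th term of the sum in (15) is at most

$$\sum_{b=1,2}\mathbb E\big[e^{2C_1R_b}\,\mathbf 1\{|\langle\nu_a,w(S)\rangle|\le8\kappa R_b^2\}\mid B\big].$$

Condition further on $S\cap J_b$, which fixes $R_b$. The remaining part of $\langle\nu_a,w(S)\rangle$ has variance $\theta(1-\theta)V$, where $V=\sum_{j\in B\setminus J_b}\langle\nu_a,w_j\rangle^2$.

If $V\ge n/8$, this variance is at least $L/16$. Fact 2 in dimension one then bounds the conditional probability of the indicated event by a constant times $\min\{1,R_b^2/\sqrt L\}\lesssim R_b^2/\sqrt D$. Since $\mathbb EV\ge n/4$, a Chernoff bound gives $\mathbb P(V<n/8)\le e^{-n/(32\kappa^2)}$. By Hölder's inequality and $n\ge L$,

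$$\|\Delta''\|_{L^2}\lesssim\omega\big(D^{-1/2}+e^{-n/(128\kappa^2)}\big)\lesssim\omega/\sqrt D.\qquad∎$$

## Appendix E: Proof of Lemma 5

Let $p=n/N$ and $\chi_i=(\mathbf 1\{i\in B\}-p)/\sqrt{p(1-p)}$. Expand $f=\sum_J\hat f_J\prod_{i\in J}\chi_i$ in this orthonormal basis. The variables $\mathbb E[\chi_i\mid A]$ are independent and centered, with variance

$$\lambda=\frac{q'(1-k/N)}{1-p}\le q'\le2q,\qquad\text{and}\qquad 1-\lambda=\frac{1-q'}{1-p}.$$

By orthogonality, with the convention $0^0=1$,

$$\sum_j\mathbb Ef_j^2=\frac1{\theta^2p(1-p)}\sum_{J\neq\emptyset}|J|\lambda^{|J|-1}\hat f_J^2 .$$

The sum of the variances is the same expression restricted to $|J|\ge2$. For integers $b\ge1$ we have $b\lambda^{b-1}\le1/(1-\lambda)$. For $b\ge2$ we have $b\lambda^{b-1}\le2\lambda/(1-\lambda)$. Both claims follow, because $N\theta^2p(1-p)(1-\lambda)=L/2$ by (5). ∎

## Appendix F: Proof of Lemma 6

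Relabel the agents uniformly at random, and draw $i,j$ as in (4). Condition on $x_j=x^+$, an event of probability at least $1/16$ in both instances. Given the multiset of the other models in $\mathcal N_i$, the estimator's input has the same law in both instances. By (4), the multiplicities in this multiset are independent binomial variables with success probability $\pi=k/N$.

By unimodality, the total variation distance between $\mathrm{Bin}(b,\pi)$ and $\mathrm{Bin}(b+1,\pi)$ is $\pi$ times the largest atom of $\mathrm{Bin}(b,\pi)$. For $b\ge N/16-1$ and large $C_0$, this is $O(\pi/\sqrt k)$. The one other changed agent is sampled with probability $\pi$. The two input laws are therefore at distance at most

$$O\Big(\frac{c_0N}{\sqrt k}\cdot\frac\pi{\sqrt k}\Big)+\pi=O(c_0)+\frac kN\le\frac12$$

for suitable $c_0$ and $C_0$.

For any output, the squared errors for the two global values sum to at least $\gamma^2/2$. The two conditional mean squared errors thus sum to at least $\gamma^2/4$. Hence some relabeling of one instance has $\mathsf{err}^2\ge\gamma^2/128$. Supplying network averages that agree in the two instances does not change the argument. ∎
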